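# The Price of the List Size in List Transductive Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In list transductive online learning, a learner sees $T$ instances in advance and then predicts a list of $L$ labels for each of them in turn. Hanneke and Shaeiri (2025) proved that the minimax number of mistakes is $\Theta(1)$, $\Theta(\log T)$, or $\Theta(T)$. In the middle case their upper bound is $\mathcal O(Ld\log(eT/d))$, where $d$ is the Level-constrained $(L+1)$-Littlestone dimension, and they asked how to eliminate the factor $L$. We show that deterministic learners cannot eliminate it, while randomized learners can. Uniformly in $L$, $d$, and $T$, the worst-case rates are $\Theta(Ld\ln(1+T/(Ld)))$ and $\Theta(d\ln(1+T/d))$, respectively. We also determine the optimal coefficient of $d\ln T$ exactly, for every $L$. It is $1/\ln(1+1/L)$ for deterministic learners and is $L+1$ times smaller for randomized learners. In the agnostic setting, we prove that the worst-case regret is $\Theta(\min\{T,\sqrt{dT}\})$, which removes both the list size and the logarithms from the previous bound. All upper bounds hold for arbitrary label spaces.

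## 1. Introduction

List learning allows a predictor to offer several candidate labels and counts it as correct if one of them is right. It is a natural model for recommendation and for classification with ambiguous labels. It is also a central tool in the theory of multiclass learning (Brukhim et al., 2022; Charikar & Pabbaraju, 2023). Guarantees for list learners often contain factors that depend on the list size, and it is important to know which of these factors are necessary.

Consider a technician with $T$ repair appointments booked in advance. She knows which machine awaits her at each appointment, but her van holds only $L$ spare parts. After each visit she learns which part was needed, and the visit fails if she did not bring it. How many failures must she accept? Does it help to load the van at random?

This is an example of *List Transductive Online Learning*, introduced by Hanneke and Shaeiri (2025). An adversary announces a sequence of instances, the learner predicts a list for each, and the true label is revealed after each prediction. In the realizable setting the labels come from a known concept class, and we count mistakes. In the agnostic setting the labels are arbitrary, and we measure regret against the best concept.

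Hanneke and Shaeiri established a trichotomy of realizable rates. Its constant and linear cases have exact values. In its logarithmic case, their bounds place the coefficient of $\ln T$ between $1/\ln(L+1)$ and $\mathcal O(Ld)$, where $d$ is the relevant dimension. They left the removal of the factor $L$ as an open problem. We answer the following questions.

- What is the optimal mistake bound in terms of $L$, $d$, and $T$, with and without randomization, and what is its leading constant?
- What is the optimal regret bound in terms of the same parameters?

### 1.1. Related Work

**Online Learning.** Littlestone (1988) characterized realizable binary online learning. Ben-David et al. (2009) treated the agnostic case, and Alon et al. (2021) obtained the optimal regret by chaining. For arbitrary label spaces, Hanneke et al. (2023a) introduced experts that imitate a concept only where it is correct. Ashkezari and Ben-David (2026) chained such experts to obtain the optimal regret in terms of the multiclass Littlestone dimension. Moran et al. (2023) characterized online learning with lists. The dimensions in these works can be infinite even when $d=1$.

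**Transductive Online Learning.** The model goes back to Ben-David et al. (1997). Hanneke et al. (2023b) proved a trichotomy for finite label spaces. Hanneke et al. (2024) extended it to arbitrary label spaces, obtaining for $L=1$ the mistake bound $d\log_2(eT/d)$ and the regret bound $\mathcal O(\sqrt{dT}\log(eT/d))$. Their algorithm counts shattered subsequences, and ours builds on that idea. Hanneke and Wang (2026) study universal rates for $L=1$. For general $L$, the best previous bounds that we know of are those of Hanneke and Shaeiri (2025).

**List Size in PAC Learning.** Hanneke et al. (2026) and Pabbaraju (2026) recently sharpened the sample complexity of list PAC learning. The former prove an optimal Sauer inequality for lists. Up to normalization, the sum in their inequality also bounds our potential function, although we do not use the inequality itself.

### 1.2. Overview of the Main Results

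#### 1.2.1. List Transductive Online Learning Framework

A problem $\mathcal Q=(\mathcal X,L,\mathcal Y,\mathcal C)$ consists of an instance space, a list size, a label space, and a nonempty concept class $\mathcal C\subseteq\mathcal Y^{\mathcal X}$. We write $\mathrm D(\mathcal Q)$ and $\mathrm B(\mathcal Q)$ for its Level-constrained $(L+1)$-Littlestone and $(L+1)$-Branching dimensions. Section 2 gives the definitions.

#### 1.2.2. Realizable Setting

Let $\mathrm M^\star(\mathcal Q,T)$ be the minimax number of mistakes of deterministic learners, and let $\mathrm M^\star_{\rm rand}(\mathcal Q,T)$ be the minimax expected number for randomized learners. Hanneke and Shaeiri (2025, Theorem 1.1 and its proof) show the following.

- If $\mathrm B(\mathcal Q)<\infty$, then $\mathrm M^\star(\mathcal Q,T)=\mathrm B(\mathcal Q)$ for all large $T$.
- If $\mathrm B(\mathcal Q)=\infty$ and $\mathrm D(\mathcal Q)=d<\infty$, then $\lfloor\log_{L+1}(LT+1)\rfloor\le \mathrm M^\star(\mathcal Q,T)\le\mathcal O(Ld\log(eT/d))$ for $T\ge d$.
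- If $\mathrm D(\mathcal Q)=\infty$, then $\mathrm M^\star(\mathcal Q,T)=T$.

Our main theorem makes the middle case sharp. Put
$$\alpha_L=\frac1{\ln(1+1/L)},\qquad \gamma_L=\frac{\alpha_L}{L+1},$$
so that $L<\alpha_L<L+\frac12$ and $\frac12<\gamma_L<1$.

**Theorem 1.1.** *Fix a list size $L$.*

1. *If $1\le d=\mathrm D(\mathcal Q)<\infty$, then for every $T$,*
$$\mathrm M^\star(\mathcal Q,T)\le\alpha_L\,d\ln\Big(1+\frac{eT}{Ld}\Big),\qquad \mathrm M^\star_{\rm rand}(\mathcal Q,T)\le\gamma_L\,d\ln\Big(1+\frac{3eT}{d}\Big).$$

2. *Both leading constants are optimal. Taking suprema over problems with list size $L$ and $1\le \mathrm D(\mathcal Q)<\infty$,*
$$\sup_{\mathcal Q}\limsup_{T\to\infty}\frac{\mathrm M^\star(\mathcal Q,T)}{\mathrm D(\mathcal Q)\ln T}=\alpha_L,\qquad \sup_{\mathcal Q}\limsup_{T\to\infty}\frac{\mathrm M^\star_{\rm rand}(\mathcal Q,T)}{\mathrm D(\mathcal Q)\ln T}=\gamma_L .$$
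*This remains true with $\liminf$ in place of $\limsup$ and with only $L+1$ labels.*

3. *For every $d\ge1$ there is a problem $\mathcal Q_{L,d}$ with $\mathrm D(\mathcal Q_{L,d})=d$ such that, for every $T$,*
$$\mathrm M^\star(\mathcal Q_{L,d},T)\ge\frac{Ld}{26}\ln\Big(1+\frac T{Ld}\Big),\qquad \mathrm M^\star_{\rm rand}(\mathcal Q_{L,d},T)\ge\frac d8\ln\Big(1+\frac Td\Big).$$
*Moreover, $\liminf_{T\to\infty}\mathrm M^\star(\mathcal Q_{L,d},T)/\ln T\ge(L-1)d$.*

Thus deterministic learners need the factor $L$ already at $d=1$, and randomization removes it. A list of size $2L-1$ also removes it (Theorem 3.1). The lower bounds concern the worst class of a given dimension. This is unavoidable, since another class of dimension one attains $\lfloor\log_{L+1}(LT+1)\rfloor$ exactly (Proposition C.1).

For the upper bounds, we give a shattered subsequence of length $i$ the weight $\lambda^i$. A single inequality controls how the total weight splits among the labels. The choice $\lambda=1/L$ gives the deterministic bound, and $\lambda=3$ gives the randomized one.

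For the exact constants, we let the adversary choose labels freely in short stages, and we record for each stage a product of $L$-element sets containing its labels. The active instance of each later step carries one Reed–Solomon symbol of these records. Each symbol is short, so few instances are needed. On the other hand, a fixed number of symbols determines the records and confines every earlier label to a list. This bounds the dimension.

#### 1.2.3. Agnostic Setting

Let $\mathrm R^\star(\mathcal Q,T)$ be the minimax expected regret. The bound of Hanneke and Shaeiri (2025, proof of Lemma B.2) is of order $\sqrt{LdT}\log T$ as $T\to\infty$.

**Theorem 1.2.** *There is a universal constant $C$ such that, whenever $d=\mathrm D(\mathcal Q)<\infty$,*
$$\mathrm R^\star(\mathcal Q,T)\le C\min\{T,\sqrt{dT}\}.$$
*Moreover, $\mathrm R^\star(\mathcal Q_{L,d},T)\ge\frac15\min\{T,\sqrt{dT}\}$ for all $L,d,T\ge1$.*

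The usual reduction describes an expert by the mistake rounds of a deterministic learner, so by Theorem 1.1 it pays for the list size. We instead run our randomized learner on random subsequences of increasing density. Each expert updates when its parent was correct, except on a small set of corrections, and only the corrections need to be described.

We then chain these experts. Chaining one-sided approximations through minimax duality, with an expert's extra correct predictions controlled by its gain, is due to Ashkezari and Ben-David (2026). The description of experts by corrections is what makes our bound independent of $L$.

### 1.3. Organization

Section 2 contains the definitions. Section 3 treats the realizable setting and proves its lower bounds. Section 4 treats the agnostic setting, and Section 5 discusses what remains open. The realizable upper bounds are proved in Appendix A and the agnostic bounds in Appendix B. Appendix C gives an example.

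## 2. Notations, Definitions, and Preliminaries

### 2.1. Notations

We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$, and $\triangle$ for symmetric difference. For a sequence $x_1,\dots,x_n$, we write $x_{>t}=(x_{t+1},\dots,x_n)$. For a class $V$, let $V_{x\to y}=\{c\in V:c(x)=y\}$.

### 2.2. List Transductive Online Learning Framework

A *list* is a set of at most $L$ labels. Allowing shorter lists changes nothing, since they can be padded. The learner knows $\mathcal Q$ and $x_1,\dots,x_T$. In round $t$, having seen $y_1,\dots,y_{t-1}$, it outputs a list $A_t$. It makes a mistake if $y_t\notin A_t$.

**Definition 2.1** (Mistakes and Regret). A labeled sequence is *realizable* if some $c\in\mathcal C$ satisfies $c(x_t)=y_t$ for all $t$.

- $\mathrm M^\star(\mathcal Q,T)$ is the infimum over deterministic learners of the largest number of mistakes on a realizable sequence of length $T$.
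- $\mathrm M^\star_K(\mathcal Q,T)$, for $K\ge L$, is the same quantity when the learner may output $K$ labels.
- $\mathrm M^\star_{\rm rand}(\mathcal Q,T)$ is the analogue of $\mathrm M^\star$ for randomized learners and expected mistakes.
- $\mathrm R^\star(\mathcal Q,T)$ is the infimum over randomized learners of the supremum, over all labeled sequences, of
$$\mathbb E\sum_{t=1}^T\mathbb 1\{y_t\notin A_t\}-\min_{c\in\mathcal C}\sum_{t=1}^T\mathbb 1\{c(x_t)\ne y_t\}.$$

The mistake bounds are nondecreasing in $T$, because a sequence can be padded by repeating its last example.

**Definition 2.2** (Fractional List). A *fractional list* is a finitely supported function $p:\mathcal Y\to[0,1]$ with $\sum_yp(y)\le L$.

We round fractional lists by systematic sampling (Madow, 1949; see Pabbaraju, 2026, for its use in list learning). Place half-open intervals of lengths $p(y)$ side by side in $[0,L)$, in a fixed order. For $u\in[0,1)$, let $\mathrm{Round}_u(p)$ consist of the labels whose intervals meet $\{u,u+1,\dots,u+L-1\}$. This is a list, and for uniform $u$ it contains $y$ with probability $p(y)$. Hence a learner choosing fractional lists $p_t$ gives a randomized learner with $\sum_t(1-p_t(y_t))$ expected mistakes.

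### 2.3. Combinatorial Complexity Parameters

The following dimensions are those of Hanneke and Shaeiri (2025). A *level-constrained tree* on $(z_1,\dots,z_n)$ is a perfect $(L+1)$-ary tree of depth $n$ whose nodes at level $i$ carry the instance $z_i$ and whose edges carry labels. A class $V$ *realizes* the tree if every root-to-leaf path agrees with some concept in $V$. A node *branches* if its outgoing labels are pairwise distinct.

**Definition 2.3** (Shattering and Dimensions). A class $V$ *shatters* $(z_1,\dots,z_n)$ if it realizes a level-constrained tree on this sequence in which every internal node branches. The dimension $\mathrm D(\mathcal Q)$ is the supremum of the lengths of sequences shattered by $\mathcal C$. The dimension $\mathrm B(\mathcal Q)$ is the supremum of those $b$ for which $\mathcal C$ realizes a level-constrained tree with at least $b$ branching nodes on every root-to-leaf path.

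Equivalently, $V$ shatters the empty sequence if and only if $V\ne\emptyset$. It shatters $(z_1,\dots,z_n)$ if and only if $V_{z_1\to y}$ shatters $(z_2,\dots,z_n)$ for at least $L+1$ labels $y$. Shattering is preserved when we enlarge $V$ or pass to a subsequence.

From now on, "dimension" means $\mathrm D$. It always refers to the list size $L$, even when the learner may output $K$ labels. If $\mathrm D(\mathcal Q)=0$, then $\mathcal C$ takes at most $L$ values at each instance, and predicting them gives no mistakes and no positive regret. We therefore assume $d\ge1$.

## 3. Realizable Setting

We prove Theorem 1.1 together with its extension to longer lists.

**Theorem 3.1.** *All parts of Theorem 1.1 hold. Moreover, let $K\ge L$ and $\kappa=(K+1)/L$. Every problem with $1\le d=\mathrm D(\mathcal Q)<\infty$ satisfies*
$$\mathrm M_K^\star(\mathcal Q,T)\le \frac d{\ln\kappa}\ln\Big(1+\frac{e(\kappa-1)T}d\Big),$$
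*and the leading constant $1/\ln\kappa$ is optimal in the sense of Theorem 1.1(2), with $K+1$ labels.*

*Proof.* The upper bounds are Lemmas A.2 and A.3. Note that $K=L$ gives $\kappa-1=1/L$ and $1/\ln\kappa=\alpha_L$. Lemma 3.5 shows that the constants are optimal. Lemma 3.8 proves Theorem 1.1(3). $\square$

In particular, a deterministic learner with lists of size $2L-1$ needs at most $d\log_2(1+eT/d)$ mistakes.

### 3.1. Tools for the Lower Bounds

Our label sets contain a default label $0$. The *zero concept* takes this value everywhere.

**Lemma 3.2.** *Suppose that $V$ shatters $(z_1,\dots,z_n)$. Then the $z_i$ are distinct, and some concept in $V$ is nonzero on all of them. For each $i$, there are $L+1$ concepts in $V$ that have distinct values at $z_i$ and are nonzero at every $z_j$ with $j\ne i$.*

*Proof.* An instance cannot branch after its label has been fixed, so the instances are distinct. Every branching node has a nonzero outgoing label. Following such labels gives the first concept. For the last claim, follow nonzero labels to level $i$, take each of the $L+1$ edges there, and continue along nonzero labels. $\square$

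The *sum* of classes $\mathcal C_i\subseteq\mathcal Y^{\mathcal X_i}$ lives on the disjoint union of the $\mathcal X_i$. It consists of the concepts of all the $\mathcal C_i$, each extended by zero. The *$d$-th power* of a class lives on $d$ disjoint copies of its domain, with a concept chosen freely on each copy.

**Lemma 3.3.** *If each $\mathcal C_i$ contains the zero concept and has dimension at most $d$, then their sum has dimension at most $d$. The $d$-th power of a class of dimension one has dimension $d$.*

*Proof.* By Lemma 3.2, a sequence shattered by the sum lies in a single $\mathcal X_i$. The restriction of the sum to $\mathcal X_i$ is $\mathcal C_i$, which proves the first claim. A sequence shattered by the power contains at most one instance from each copy, since its subsequences are shattered. Conversely, one shattered instance from each copy gives a shattered sequence of length $d$. $\square$

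**Lemma 3.4.** *Let $A$ be a finite set of labels. Suppose that at most $T$ instances are partitioned into slots $1,\dots,n$. Suppose also that for each $y\in A^n$ there is a concept $c_y\in\mathcal C$ with the following property. In slot $i$, it equals $y_i$ at one instance, which is determined by $y_1,\dots,y_{i-1}$, and it equals $0$ elsewhere in the slot. Then*
$$\mathrm M_K^\star(\mathcal Q,T)\ge n\quad\text{if }K<|A|,\qquad \mathrm M^\star_{\rm rand}(\mathcal Q,T)\ge(1-L/|A|)\,n .$$

*Proof.* Announce the instances slot by slot, and call the distinguished instance of a slot *active*. Against a deterministic learner, choose $y_i$ outside the prediction at the active instance of slot $i$.

Against a randomized learner, draw $y$ uniformly from $A^n$. The position of the active instance of slot $i$, and all labels revealed before it, are functions of $y_1,\dots,y_{i-1}$. The list predicted there is thus independent of $y_i$, and it misses $y_i$ with probability at least $1-L/|A|$. Some fixed $y$ is at least as hard as the average. $\square$

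### 3.2. Lower Bound with the Exact Leading Constant

**Lemma 3.5.** *Let $K\ge L$, $\kappa=(K+1)/L$, and $k,s\ge1$. Put $b=\lceil\log_2(k\kappa^k\ln(K+1))\rceil$. There is a problem with $K+1$ labels and $1\le\mathrm D(\mathcal Q)\le s+k-1$ such that*
$$\liminf_{T\to\infty}\frac{\mathrm M_K^\star(\mathcal Q,T)}{\ln T}\ge\frac{ks}{b\ln2},\qquad \liminf_{T\to\infty}\frac{\mathrm M^\star_{\rm rand}(\mathcal Q,T)}{\ln T}\ge\Big(1-\frac1\kappa\Big)\frac{ks}{b\ln2}.$$
*Consequently, the constants $1/\ln\kappa$ and $\gamma_L$ cannot be lowered.*

*Proof.* Let $A=\{0,\dots,K\}$ be the label set.

**A cover by boxes.** A *box* is a product of $k$ subsets of $A$, each of size $L$. A uniformly random box contains a given point of $A^k$ with probability $\kappa^{-k}$. For $2^b$ independent boxes, the expected number of uncovered points is
$$(K+1)^k(1-\kappa^{-k})^{2^b}<(K+1)^k\exp(-2^b\kappa^{-k})\le1 .$$
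We can therefore fix a cover of $A^k$ by boxes indexed by $\{0,1\}^b$. For each $v\in A^k$, fix the index of a box containing $v$, and call it the *record* of $v$.

**The class $\mathcal C_m$.** Take any $m$ with $2^{bm}\ge ksm^2$, and let $\mathbb F$ be the field with $2^{bm}$ elements, identified with $\{0,1\}^{bm}$. There are $sm^2$ *stages*, divided into $m$ *epochs* of $sm$ consecutive stages. Stage $r$ has $k$ slots $(r,1),\dots,(r,k)$. Assign distinct elements $\omega_{r,i}\in\mathbb F$ to the slots.

Let $y=(y^1,\dots,y^{sm^2})$, where each $y^r\in A^k$. The records of the vectors $y^r$ in epoch $j$ have $s\cdot bm$ bits in total. Read them as the $s$ coefficients of a polynomial $P_j$ over $\mathbb F$ of degree less than $s$ (Reed & Solomon, 1960). For a stage $r$ in epoch $j$, the *address* $a_{r,i}(y)$ is the concatenation of

- the values $P_1(\omega_{r,i}),\dots,P_{j-1}(\omega_{r,i})$, and
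- the records of the stages of epoch $j$ that precede $r$.

The address depends only on stages before $r$. Its length depends only on $r$ and is at most $bm(m+s)$ bits.

The instances of slot $(r,i)$ are the triples $(r,i,a)$, where $a$ ranges over all bit strings of that length. The class $\mathcal C_m$ consists of the concepts
$$c_y(r,i,a)=\begin{cases}y^r_i,&a=a_{r,i}(y),\\0,&\text{otherwise.}\end{cases}$$
It contains the zero concept, and it has at most $T_m=ksm^2\,2^{bm(m+s)}$ instances.

**The dimension.** Suppose that $s+k$ instances are shattered. Some concept is nonzero on all of them, so they lie in distinct slots. Let $z=(r,i,a)$ be one whose stage is earliest, and let $j$ be its epoch. At most $k$ of the instances lie in stage $r$, so we can choose $s$ of them in later stages. Lemma 3.2 gives $L+1$ concepts $c_y$ that have distinct values at $z$ and are nonzero on these $s$ instances. The corresponding vectors $y$ therefore have the same addresses in these $s$ slots.

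We claim that these vectors have the same records in stages $1,\dots,r$. For each epoch $j'<j$, the $s$ addresses give the values of $P_{j'}$ at $s$ distinct points, and so determine it. If all $s$ slots lie after epoch $j$, then they determine $P_j$ in the same way. Otherwise one of them lies in epoch $j$, after stage $r$. Its address then lists the records of that epoch up to and including stage $r$. This proves the claim.

In particular, all these vectors have the same address $a_{r,i}(y)$. If this address differs from $a$, then all $L+1$ concepts vanish at $z$. If it equals $a$, then their values at $z$ lie in the $i$-th side of one box, which has $L$ elements. Both cases are impossible, so the dimension is at most $s+k-1$.

**The mistakes.** Let $\mathcal Q$ be given by the sum of the classes $\mathcal C_m$. By Lemma 3.3, its dimension is at most $s+k-1$. For $T_m\le T<T_{m+1}$, Lemma 3.4 gives
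$$\mathrm M_K^\star(\mathcal Q,T)\ge ksm^2,\qquad \mathrm M^\star_{\rm rand}(\mathcal Q,T)\ge(1-1/\kappa)ksm^2 .$$
In particular, the dimension is positive. Since $\ln T_{m+1}=(1+o(1))\,bm^2\ln2$, the two stated limits follow.

Finally, divide by $s+k-1$, let $s\to\infty$, and then let $k\to\infty$. We have $k/(b\ln 2)\to1/\ln\kappa$. For $K=L$ we also have $(1-1/\kappa)/\ln\kappa=\gamma_L$. $\square$

### 3.3. Lower Bound $Ld\ln(1+T/(Ld))$

The preceding construction approaches the optimal constant for large dimension and horizon. We now treat every dimension and every horizon.

**Lemma 3.6.** *In each of the following cases there is a class with labels $\{0,\dots,L\}$ that contains the zero concept, has dimension at most one, and allows an adversary to force the stated number of mistakes on every deterministic learner.*

1. *For $1\le h<L$ and $m\ge1$: $hm$ mistakes in $mn$ rounds, where $n=\lceil2L(m+1)(1-h/L)^{-m}\rceil$.*
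2. *For $1\le n\le L$: at least $n/2$ mistakes in $n$ rounds.*

*Proof.* Given vectors $a^1,\dots,a^n\in[L]^m$, take the instances $(r,j)\in[m]\times[n]$ in lexicographic order. We call $r$ the stage. The class consists of all functions $c$ into $\{0,\dots,L\}$ such that
$$c(r',j')\neq0\ \Longrightarrow\ c(r,j)\ne a^{j'}_r\qquad\text{whenever }(r,j)\text{ precedes }(r',j').$$
It contains the zero concept. For any two instances, the concepts that are nonzero at the later one take at most $L$ values at the earlier one. By Lemma 3.2, the pair is not shattered in either order.

During play, let $U_r$ be the set of nonzero labels revealed so far in stage $r$. Call an index $j$ *open* if $a^j_r\notin U_r$ for every $r$. If the adversary reveals nonzero labels only at instances whose index is currently open, then the final labeling belongs to the class.

(1) We first choose the vectors so that any sets $U_1,\dots,U_m\subseteq[L]$ of size at most $h$ leave at least $h$ indices open. Draw the vectors independently and uniformly. For fixed sets, each index is open independently with probability at least $q=(1-h/L)^m$. The number $N$ of open indices satisfies
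$$\Pr(N<h)\le2^h\,\mathbb E\,2^{-N}\le2^h(1-q/2)^n\le2^Le^{-L(m+1)}.$$
There are at most $2^{Lm}$ choices of sets, and $(2/e)^{L(m+1)}<1$. Hence suitable vectors exist.

The adversary plays as follows. If the current index is open and fewer than $h$ mistakes have been forced in the current stage, it forces one by revealing a label in $\{0,\dots,L\}$ outside the list. Otherwise it reveals $0$. At the end, every $U_r$ has size at most $h$, so at least $h$ indices are still open. These indices were open throughout the game. Therefore $h$ mistakes were forced in every stage.

(2) Take $m=1$ and $a^j=j$. Force a mistake whenever the current index is open, and reveal $0$ otherwise. Each forced mistake closes at most one index, so at least half of the rounds are mistakes. $\square$

Let $A_1=\{1,\dots,L\}$ and $A_2=\{L+1,\dots,2L\}$.

**Lemma 3.7.** *For every $m\ge1$ there is a class on $2^m-1$ instances, with labels $\{0,\dots,2L\}$, that contains the zero concept and has dimension one. In $2^m-1$ rounds, an adversary can force $m$ mistakes on deterministic learners and $m/2$ expected mistakes on randomized learners.*

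*Proof.* The instances are the nodes of a perfect binary tree with $m$ levels. A vector $y\in[2L]^m$ defines a path from the root, which turns left after level $i$ if $y_i\in A_1$ and right otherwise. Let $c_y$ equal $y_i$ at the path's node on level $i$, and $0$ off the path. Add the zero concept.

Consider two distinct nodes $u,v$, where $u$ is no deeper than $v$, and the concepts that are nonzero at $v$. If $u$ is an ancestor of $v$, their values at $u$ all lie in the same one of $A_1,A_2$. Otherwise they all vanish at $u$. By Lemma 3.2, no pair is shattered, while the root is. Now apply Lemma 3.4 with the levels as slots. $\square$

Let $\mathcal C_L$ be the sum of all classes from Lemmas 3.6 and 3.7 and of the class
$$\mathcal H=A_1^{\mathbb N}\cup A_2^{\mathbb N}\cup\{\text{the zero concept}\},$$
which we need for the agnostic setting. In $\mathcal H$, fixing one label leaves at most $L$ values at every instance. So $\mathcal C_L$ has dimension one by Lemma 3.3. Define $\mathcal Q_{L,d}$ by the $d$-th power of $\mathcal C_L$. It has dimension $d$ and $2L+1$ labels.

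**Lemma 3.8.** *The problem $\mathcal Q_{L,d}$ satisfies Theorem 1.1(3).*

*Proof.* Consider first $n\ge1$ rounds on $\mathcal C_L$. Lemma 3.7 forces $\lfloor\log_2(n+1)\rfloor\ge\frac12\ln(1+n)$ mistakes on deterministic learners, and at least $\frac14\ln(1+n)$ expected mistakes on randomized ones.

We claim that $\frac L{13}\ln(1+n/L)$ mistakes can be forced on deterministic learners. The case $L=1$ has just been covered, so let $L\ge2$. If $n<8L$, then Lemma 3.6(2) forces $\min\{n,L\}/2$ mistakes, which suffices. If $n\ge 8L$, use Lemma 3.6(1) with $h=\lfloor L/2\rfloor$ and $m=\lfloor\log_8(n/L)\rfloor$. This takes at most
$$m(m+1)2^{m+1}L\le8^mL\le n$$
rounds and forces at least $Lm/3$ mistakes. The claim follows from $\ln(1+n/L)\le\ln(1+8^{m+1})\le m\ln65$ and $3\ln65<13$.

For $T\ge d$, run these adversaries one after another on the $d$ copies, with $n=\lfloor T/d\rfloor\ge T/(2d)$ rounds each. In the randomized case, draw their labels independently. The mistakes add up, and $\ln(1+u/2)\ge\frac12\ln(1+u)$ gives both bounds.

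For $T<d$, use Lemma 3.7 with $m=1$ on $T$ different copies. This forces $T$ mistakes, or $T/2$ in expectation, which suffices because $\ln(1+u)\le u$.

The asymptotic claim is trivial for $L=1$. For $L\ge2$, use Lemma 3.6(1) with $h=1$. It forces $m$ mistakes in $\exp\big(m\ln\frac L{L-1}+\mathcal O_L(\ln m)\big)$ rounds. Running it on all $d$ copies gives
$$\liminf_{T\to\infty}\frac{\mathrm M^\star(\mathcal Q_{L,d},T)}{\ln T}\ge\frac d{\ln\frac L{L-1}}\ge(L-1)d.\qquad\square$$

## 4. Agnostic Setting

We restate Theorem 1.2 with an explicit constant, which we have not optimized.

**Theorem 4.1.** *For all $L,d,T\ge1$,*
$$\tfrac15\min\{T,\sqrt{dT}\}\le\mathrm R^\star(\mathcal Q_{L,d},T)\le\sup_{\mathcal Q}\mathrm R^\star(\mathcal Q,T)\le\min\{T,10^5\sqrt{dT}\},$$
*where the supremum is over problems with list size $L$ and dimension $d$.*

*Proof.* The lower bound is Lemma B.1. The upper bound follows from Lemma B.3 and the fact that regret is at most $T$. $\square$

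## 5. Conclusion, Discussion, and Future Directions

We determined how the list size enters the logarithmic case of the trichotomy. The optimal coefficient of $d\ln T$ is $\alpha_L$ for deterministic learners and $\alpha_L/(L+1)$ for randomized learners. The worst-case agnostic rate does not depend on the list size.

Our exact constants are suprema over all dimensions. For a fixed pair $(L,d)$, we place the largest deterministic coefficient of $\ln T$ between $(L-1)d$ and $\alpha_Ld<(L+\frac12)d$. Lemma 3.5, with $k=\lceil\sqrt d\rceil$ and $s=d-k+1$, shows that classes of dimension at most $d$ reach $(1-o(1))\alpha_Ld$ as $d\to\infty$. We do not know the exact value for fixed $d$ and $L\ge2$, even when $d=1$ and $L=2$. It would also be interesting to know when our rates can be achieved efficiently, since our algorithms count shattered subsequences.

## References

Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M., and Yogev, E. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021.

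Ashkezari, S. and Ben-David, S. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.

Ben-David, S., Kushilevitz, E., and Mansour, Y. Online learning versus offline learning. *Machine Learning*, 29, 1997.

Ben-David, S., Pál, D., and Shalev-Shwartz, S. Agnostic online learning. *COLT*, 2009.

Brukhim, N., Carmon, D., Dinur, I., Moran, S., and Yehudayoff, A. A characterization of multiclass learnability. *FOCS*, 2022.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

Charikar, M. and Pabbaraju, C. A characterization of list learnability. *STOC*, 2023.

Hanneke, S. and Shaeiri, A. A trichotomy for list transductive online learning. *ICML*, PMLR 267:22009–22022, 2025.

Hanneke, S. and Wang, H. Universal multiclass transductive online learning. arXiv:2605.30479, 2026.

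Hanneke, S., Moran, S., Raman, V., Subedi, U., and Tewari, A. Multiclass online learning and uniform convergence. *COLT*, 2023a.

Hanneke, S., Moran, S., and Shafer, J. A trichotomy for transductive online learning. *NeurIPS*, 2023b.

Hanneke, S., Raman, V., Shaeiri, A., and Subedi, U. Multiclass transductive online learning. *NeurIPS*, 2024.

Hanneke, S., Meng, Q., Moran, S., and Shaeiri, A. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952, 2026.

Littlestone, N. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

Madow, W. G. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20, 1949.

Moran, S., Sharon, O., Tsubari, I., and Yosebashvili, S. List online classification. *COLT*, 2023.

Pabbaraju, C. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

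Reed, I. S. and Solomon, G. Polynomial codes over certain finite fields. *Journal of SIAM*, 8, 1960.

Vovk, V. Aggregating strategies. *COLT*, 1990.

## A. Realizable Upper Bounds Proofs

Throughout this appendix, $1\le d=\mathrm D(\mathcal Q)<\infty$.

### A.1. Weighted Shattering

Fix $\lambda>0$. For $V\subseteq\mathcal C$ and a sequence $z=(z_1,\dots,z_n)$, define
$$\Phi(V,z)=\sum_{S\subseteq[n]\,:\ V\text{ shatters }z_S}\lambda^{|S|},$$
where $z_S$ is the subsequence indexed by $S$, in its original order. This is a weighted form of the count used by Hanneke et al. (2024) and Hanneke and Shaeiri (2025).

We have $\Phi(\emptyset,z)=0$, and $\Phi(V,z)\ge1$ if $V\neq\emptyset$. The potential does not increase when $V$ shrinks or an instance is deleted. For nonempty $V$, a current instance $x$, and a future sequence $z$, put
$$r_y=\frac{\Phi(V_{x\to y},z)}{\Phi(V,(x,z))}\in[0,1].$$

**Lemma A.1.** *For every sequence $z$ of length $n$, we have $\Phi(\mathcal C,z)\le(1+e\lambda n/d)^d$. For every finite set $A$ of labels,*
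$$\sum_{y\in A}r_y\le\max\Big\{L,\frac{|A|}{1+\lambda}\Big\}.\tag{1}$$

*Proof.* For $1\le i\le d$ we have $\binom di(e/d)^i\ge(e/i)^i\ge1/i!$. Therefore
$$\Phi(\mathcal C,z)\le\sum_{i=0}^d\binom ni\lambda^i\le\sum_{i=0}^d\frac{(\lambda n)^i}{i!}\le\Big(1+\frac{e\lambda n}d\Big)^d.$$

Let $\beta$ be the right side of (1). For $S\subseteq[n]$, let $n_S$ be the number of labels $y\in A$ for which $V_{x\to y}$ shatters $z_S$. Then
$$\sum_{y\in A}\Phi(V_{x\to y},z)=\sum_Sn_S\lambda^{|S|}.$$
If $1\le n_S\le L$, then $V$ shatters $z_S$, and $n_S\lambda^{|S|}\le\beta\lambda^{|S|}$. If $n_S\ge L+1$, then $V$ shatters both $z_S$ and $(x,z_S)$, and
$$n_S\lambda^{|S|}\le|A|\lambda^{|S|}\le\beta\big(\lambda^{|S|}+\lambda^{|S|+1}\big).$$
Different sets $S$ use different terms of $\Phi(V,(x,z))$. Summing over $S$ proves (1). $\square$

### A.2. Upper Bound for Deterministic Learners

**Lemma A.2.** *For $K\ge L$ and $\kappa=(K+1)/L$,*
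$$\mathrm M_K^\star(\mathcal Q,T)\le\frac d{\ln\kappa}\ln\Big(1+\frac{e(\kappa-1)T}d\Big).$$

*Proof.* Set $\lambda=\kappa-1$ and use the following algorithm.

> **Weighted Shattering Algorithm.** Start with $V=\mathcal C$. In round $t$:
> 1. Compute the ratios $r_y$ for $V$, the instance $x_t$, and the future $x_{>t}$.
> 2. Predict $\{y:r_y>1/\kappa\}$.
> 3. Receive $y_t$ and replace $V$ by $V_{x_t\to y_t}$.

By (1), any $K+1$ ratios sum to at most $L=(K+1)/\kappa$. Hence the prediction has at most $K$ labels.

In round $t$, the potential of the current class on the remaining instances is multiplied by $r_{y_t}$. This factor is always at most $1$, and it is at most $1/\kappa$ on a mistake. On a realizable sequence, the final potential equals $1$. So the number $M$ of mistakes satisfies $\kappa^M\le(1+e\lambda T/d)^d$. $\square$

### A.3. Upper Bound for Randomized Learners

Set $\lambda=3$. For nonempty $V$, define
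$$p[V,x,z](y)=(1+\gamma_L\ln r_y)_+,$$
with value $0$ when $r_y=0$. Charging the loss to the logarithmic decrease of a potential follows the aggregating approach of Vovk (1990). The next lemma allows the learner to ignore some rounds, which we need in Appendix B.

**Lemma A.3.** *The function $p[V,x,z]$ is a fractional list. Let $x_1,\dots,x_n$ be instances, $c\in\mathcal C$, and $I\subseteq[n]$. Let $V_t$ consist of the concepts that agree with $c$ on every $x_i$ with $i\in I$ and $i\le t$. Then $p_t=p[V_{t-1},x_t,x_{>t}]$ satisfies*
$$\sum_{t\in I}\big(1-p_t(c(x_t))\big)\le\gamma_L\,d\ln\Big(1+\frac{3en}d\Big).$$
*In particular, taking $n=T$ and $I=[T]$ gives the bound on $\mathrm M^\star_{\rm rand}$ in Theorem 1.1.*

*Proof.* Write $p=p[V,x,z]$. Its values lie in $[0,1]$, so it is a fractional list if its support has at most $L$ labels. Otherwise, let $A$ be any finite subset of the support of size $a\ge L+1$.

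Since $e^{1/\gamma_L}=(1+1/L)^{L+1}\le4$, every $y\in A$ has $r_y>1/4$. By (1),
$$a/4<\sum_{y\in A}r_y\le\max\{L,a/4\}.$$
It follows that $\sum_{y\in A}r_y\le L$ and $a<4L$. In particular, the support is finite, and we may take $A$ to be all of it.

The function $(1-u)/\ln(1/u)=\int_0^1u^v\,dv$ is increasing on $(0,1)$, and it equals $\gamma_L$ at $u=L/(L+1)$. Therefore $1+\gamma_L\ln u\le u$ for $0<u\le L/(L+1)$. By Jensen's inequality,
$$\sum_{y\in A}p(y)\le a\Big(1+\gamma_L\ln\frac La\Big)\le L.$$

For the loss bound, let $\Phi_t=\Phi(V_t,x_{>t})$. This sequence is nonincreasing, and $\Phi_n=1$. For $t\in I$, the definition of $p_t$ gives
$$1-p_t(c(x_t))\le\gamma_L\ln(\Phi_{t-1}/\Phi_t).$$
The sum over $t\in I$ is thus at most $\gamma_L\ln\Phi_0$, and Lemma A.1 completes the proof. $\square$

## B. Agnostic Proofs

### B.1. Lower Bound

**Lemma B.1.** *We have $\mathrm R^\star(\mathcal Q_{L,d},T)\ge\frac15\min\{T,\sqrt{dT}\}$.*

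*Proof.* We use random labels, as in Ben-David et al. (2009). In one copy of $\mathcal H$, present $n$ distinct instances with independent uniform labels from $[2L]$. Every learner makes at least $n/2$ expected mistakes.

Let $S$ be the number of labels in $A_1$ minus the number in $A_2$. Some concept in $\mathcal H$ makes only $(n-|S|)/2$ mistakes. Since $\mathbb ES^2=n$ and $\mathbb ES^4\le3n^2$, Hölder's inequality gives $\mathbb E|S|\ge\sqrt{n/3}$. The expected regret on this copy is therefore at least $\sqrt{n/12}$.

Regret adds over copies, because the comparator is chosen freely on each. If $T\ge d$, split the rounds among the $d$ copies so that each gets at least $T/(2d)$. This gives regret at least $\sqrt{dT/24}$. If $T<d$, use one round on each of $T$ copies, which gives at least $T/\sqrt{12}$. $\square$

### B.2. Upper Bound

An *expert* $g$ outputs a list $g_t$ in round $t$, based on the earlier labels. Let $G(g)=\{t:y_t\in g_t\}$ be the set of rounds on which it is correct. We first show how to aggregate a tree of experts while paying only for differences between parents and children. The weight update is a variant of Prod (Cesa-Bianchi et al., 2007).

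**Lemma B.2.** *Consider a finite rooted tree of experts of depth $m$ whose root always outputs $\emptyset$. Let $\pi$ assign positive weights to the nodes, summing to one at each depth, and let $\eta_1,\dots,\eta_m\in(0,1/16]$. There is a learner choosing fractional lists $p_t$ such that, for every label sequence and every path $g^0,\dots,g^\tau$ from the root,*
$$|G(g^\tau)|-\sum_{t}p_t(y_t)\le\sum_{j=1}^m\frac{\ln2}{\eta_j}+\sum_{j=1}^\tau\left(\frac{\ln(1/\pi(g^j))}{\eta_j}+16\eta_j\,|G(g^j)\triangle G(g^{j-1})|\right).$$

*Proof.* Maintain a weight $w(g)$ for each nonroot node, initially $\pi(g)$. Put
$$W_j=1+\sum_{g\text{ at depth }j}w(g),\qquad \Psi=\sum_{j=1}^m\frac{\ln W_j}{\eta_j}.$$
The initial value of the potential is $\Psi_0=\sum_j(\ln2)/\eta_j$.

**One round.** In round $t$, let $Z$ consist of the labels in the experts' current lists and one symbol $\bot$. We identify all other labels with $\bot$. For a node $g$ at depth $j$ with parent $g^-$, define functions on $Z$ by
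$$\xi_g(y)=\mathbb 1\{y\in g_t\}-\mathbb 1\{y\in g^-_t\},\qquad \zeta_g=\xi_g-8\eta_j\xi_g^2 .$$
Note that $|\zeta_g|\le2|\xi_g|$. Let
$$f=\sum_{j=1}^m\ \sum_{g\text{ at depth }j}\frac{w(g)}{W_j}\,\zeta_g.$$

Consider the bilinear game with payoff $\langle q,f-p\rangle$. The maximizer chooses a distribution $q$ on $Z$. The minimizer chooses a fractional list $p$ supported on $Z\setminus\{\bot\}$. Both strategy sets are polytopes, so the minimax theorem gives a saddle point $(p_t,q_t)$, which we select by a fixed rule. The learner predicts $p_t$ and then updates
$$w(g)\leftarrow w(g)(1+u_g),\qquad u_g=\eta_j\big(\zeta_g(y_t)-\langle q_t,\zeta_g\rangle\big).$$
We have $|u_g|\le1/4$, so the weights stay positive.

**Upper bound on the potential.** Compare the saddle point with the point mass at $y_t$ and with the indicator of the list $g_t^\tau$. This gives
$$f(y_t)-p_t(y_t)\le\langle q_t,f-p_t\rangle\le\langle q_t,f\rangle-q_t(g_t^\tau).$$
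Using $\ln(1+u)\le u$, we obtain
$$\Psi_t-\Psi_{t-1}\le f(y_t)-\langle q_t,f\rangle\le p_t(y_t)-q_t(g^\tau_t).\tag{2}$$

**Lower bound on the potential.** For $g$ at depth $j$, Jensen's inequality gives
$$u_g^2\le2\eta_j^2\big(\zeta_g(y_t)^2+\langle q_t,\zeta_g^2\rangle\big)\le8\eta_j^2\big(\xi_g(y_t)^2+\langle q_t,\xi_g^2\rangle\big).$$
We use $\ln(1+u_g)\ge u_g-u_g^2$ and substitute the definition of $\zeta_g$. The terms containing $\langle q_t,\xi_g^2\rangle$ cancel, leaving
$$\frac{\ln(1+u_g)}{\eta_j}\ge\xi_g(y_t)-\langle q_t,\xi_g\rangle-16\eta_j\xi_g(y_t)^2.$$

Sum this inequality over all rounds and over $g^1,\dots,g^\tau$. In each round, the functions $\xi_{g^j}$ add up to the indicator of $g_t^\tau$. Also, $W_j\ge w(g^j)$ for $j\le\tau$ and $W_j\ge1$ for $j>\tau$. Hence
$$\Psi_T\ge|G(g^\tau)|-\sum_tq_t(g_t^\tau)-\sum_{j=1}^\tau\left(\frac{\ln(1/\pi(g^j))}{\eta_j}+16\eta_j|G(g^j)\triangle G(g^{j-1})|\right).$$
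Comparing this with the sum of (2) over all rounds proves the lemma. $\square$

**Lemma B.3.** *If $1\le d=\mathrm D(\mathcal Q)<\infty$, then $\mathrm R^\star(\mathcal Q,T)\le10^5\sqrt{dT}$.*

*Proof.* If $T<2d$, the regret is at most $T\le\sqrt{2dT}$. So assume $T\ge2d$, and set
$$m=\lfloor\log_2(T/d)\rfloor,\qquad\rho_j=2^jd/T\le1,\qquad\eta_j=\sqrt{\rho_j}/16\qquad(j\in[m]).$$

**The experts.** Before play, draw independent sets $J_1,\dots,J_m\subseteq[T]$, where $J_j$ contains each round independently with probability $\rho_j$. Independently, draw a uniform $U\in[0,1)$.

The nodes at depth $j$ are the tuples $(E_1,\dots,E_j)$ with $E_i\subseteq J_i$. The parent of a node is obtained by deleting its last entry, and the root always outputs $\emptyset$. Set
$$\pi(E_1,\dots,E_j)=\prod_{i=1}^j\frac{2^{-i|E_i|}}{(1+2^{-i})^{|J_i|}}.$$
These weights sum to one at each depth.

The expert $(E_1,\dots,E_j)$ starts with $V=\mathcal C$. In round $t$ it outputs
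$$\mathrm{Round}_U\Big(p\big[V,\ x_t,\ (x_i)_{i\in J_j,\ i>t}\big]\Big),$$
or the empty list if $V=\emptyset$. After seeing $y_t$, it replaces $V$ by $V_{x_t\to y_t}$ if and only if $t\in J_j$ and exactly one of the following holds:

- its parent was correct in round $t$;
- $t\in E_j$.

The learner applies Lemma B.2 to this tree. For a fixed labeled sequence, only finitely many classes $V$ and fractional lists can occur among the experts. Hence their lists and the learner's choices are step functions of $U$, and all expectations below are well defined.

**A distinguished path.** Fix the labeled sequence and a concept $c$ with the fewest mistakes. Put $I=\{t:c(x_t)=y_t\}$. The expected regret is $|I|-\mathbb E\sum_tp_t(y_t)$.

Starting from $G_0=\emptyset$, define recursively
$$E_j=J_j\cap(I\triangle G_{j-1}),\qquad g^j=(E_1,\dots,E_j),\qquad G_j=G(g^j),$$
and let $\mu_j=|I\setminus G_j|$.

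By construction, $g^j$ updates exactly on the rounds in $I\cap J_j$. Therefore its fractional list $p^j_t$ in round $t$ depends on the random choices only through $J_j\setminus\{t\}$. Apply Lemma A.3 to the subsequence indexed by $J_j$, and then use $\gamma_L<1$ and Jensen's inequality:
$$\rho_j\,\mathbb E\mu_j=\mathbb E\sum_{t\in I\cap J_j}\big(1-p_t^j(y_t)\big)\le\mathbb E\Big[d\ln\Big(1+\frac{3e|J_j|}d\Big)\Big]\le d\ln(1+3e2^j)\le(j+3)d.$$
Since also $\mu_0\le T$, we have
$$\mathbb E\mu_j\le(j+3)2^{-j}T\qquad(0\le j\le m).\tag{3}$$

**Where to stop.** Let $\tau$ be the first $j\in\{0,\dots,m\}$ with $|G_j|\ge|I|$, or $m$ if there is none. Put $\sigma=(|G_\tau|-|I|)_+$. For every $j$,
$$|I\triangle G_j|=2\mu_j+|G_j|-|I|.$$
Thus, for $1\le j\le\tau$,
$$|I\triangle G_{j-1}|\le2\mu_{j-1},\qquad|G_j\triangle G_{j-1}|\le2\mu_{j-1}+2\mu_j+\sigma\mathbb 1\{j=\tau\}.\tag{4}$$
Moreover, $|I|>|G_\tau|$ is possible only when $\tau=m$. Hence
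$$|I|-|G_\tau|+\sigma=(|I|-|G_\tau|)_+\le\mu_m.\tag{5}$$

**The cost of the corrections.** For $i\in[m]$, the event $\{i\le\tau\}$ and the set $G_{i-1}$ are determined by $J_1,\dots,J_{i-1}$ and $U$. They are therefore independent of $J_i$. By (3) and (4),
$$\mathbb E\big[\mathbb 1\{i\le\tau\}|E_i|\big]\le2\rho_i\,\mathbb E\mu_{i-1}\le4(i+2)d.$$
We also have $\ln(1/\pi(g^j))\le\sum_{i\le j}(i|E_i|+2^{-i}|J_i|)$ and $\mathbb E|J_i|=2^id$. Consequently,
$$\mathbb E\big[\mathbb 1\{j\le\tau\}\ln(1/\pi(g^j))\big]\le d\sum_{i=1}^j\big(4i(i+2)+1\big)\le13j^3d.\tag{6}$$

**Summing over the depths.** Lemma B.2 holds for all paths simultaneously, so it applies to $g^0,\dots,g^\tau$. Since $16\eta_j\le1$, the term containing $\sigma$ in (4) contributes at most $\sigma$, which is absorbed by (5). By (3),
$$\mathbb E[2\mu_{j-1}+2\mu_j]\le(6j+14)2^{-j}T\le20j\,2^{-j}T.$$
Combining these facts with (6) and $\ln 2\le j^3d$, the expected regret is at most
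$$\mathbb E\mu_m+\sum_{j=1}^m\Big(\frac{14j^3d}{\eta_j}+16\eta_j\cdot20j\,2^{-j}T\Big)=\mathbb E\mu_m+\sqrt{dT}\sum_{j=1}^m(224j^3+20j)2^{-j/2}.$$

Finally, $(m+3)2^{-m/2}\le3$ and $2^m>T/(2d)$, so (3) gives $\mathbb E\mu_m\le3\sqrt{2dT}$. Since $\sum_{j\ge1}j^32^{-j/2}<416$ and $\sum_{j\ge1}j2^{-j/2}<9$, the total is less than $10^5\sqrt{dT}$. $\square$

## C. Examples

The problem $\mathcal Q_{L,1}$ has dimension one and requires $(L-1-o(1))\ln T$ deterministic mistakes. The next example has the same dimension and attains the lower end of the logarithmic case exactly.

**Proposition C.1.** *For every $L$ there is a problem with $\mathrm D(\mathcal Q)=1$, $\mathrm B(\mathcal Q)=\infty$, and $\mathrm M^\star(\mathcal Q,T)=\lfloor\log_{L+1}(LT+1)\rfloor$ for all $T$.*

*Proof.* The instances are the nodes of the infinite $(L+1)$-ary tree. Each infinite path from the root gives a concept. This concept labels a node on the path by the index in $[L+1]$ of the child taken, and labels all other nodes $0$.

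For any two instances $x,x'$, there is at most one label $y$ for which $\mathcal C_{x\to y}$ takes more than one value at $x'$. Indeed, if $x'$ is a proper descendant of $x$, then $y$ must point toward $x'$. Otherwise every nonzero label at $x$ determines the label at $x'$, so $y$ must be $0$. Hence no pair is shattered. The root is shattered, so $\mathrm D(\mathcal Q)=1$.

The first $m$ levels contain $((L+1)^m-1)/L$ nodes. Lemma 3.4, with the levels as slots, gives the lower bound. It also gives $\mathrm B(\mathcal Q)=\infty$, because $\mathrm M^\star(\mathcal Q,T)\le\mathrm B(\mathcal Q)$ (Hanneke & Shaeiri, 2025, proof of Lemma A.1).

For the upper bound, use the potential of Appendix A with $\lambda=L$. For a nonempty class $V$ it equals $1+La$, where $a$ is the number of remaining rounds at whose instances $V$ takes more than $L$ values. In round $t$, predict $L$ labels with the largest values of $\Phi(V_{x_t\to y},x_{>t})$, and then restrict $V$ to the revealed label.

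On a mistake, the $L$ predicted labels and $y_t$ all give nonempty classes, so round $t$ is counted in $a$. Each later round is counted for at most one of these $L+1$ classes. The new count $a'$ therefore satisfies $(L+1)a'\le a-1$, which gives
$$(L+1)(1+La')\le1+La.$$
The potential starts at no more than $1+LT$, never increases, and ends at $1$. So the number of mistakes is at most $\lfloor\log_{L+1}(LT+1)\rfloor$. $\square$
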